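# A Complexity Dichotomy for Belief-Based Equilibria of Dynamic Games among Teams with One-Step Delayed Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dynamic games among teams in the model of Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis, with intra-team delay one. We ask how hard it is to tell whether a game has an exact equilibrium in Compressed Information Based (CIB) strategies, and whether the backward induction for such equilibria has a solution. Both answers are known to be positive when no private team lies on a cycle of the information dependency graph. We determine the complexity of both questions for every other graph. Existence of a CIB equilibrium is complete for the succinct existential theory of the reals, and hence NEXP-hard. Solvability of the backward induction at all beliefs is equivalent to truth in existential second-order logic over the reals, and hence undecidable, at a fixed horizon. When the cycle has length two, both lower bounds hold for two-player zero-sum games with one informed player, and undecidability begins exactly at horizon three.

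## I. INTRODUCTION

In a dynamic game with asymmetric information, the public history grows with time. A standard remedy is to replace it by a common belief and to solve one stage game for each belief, backward in time. Tang et al. [1] developed this method for games among teams. They showed that the resulting equilibria, called CIB-CNE, can fail to exist. They also showed that for delay one the method succeeds if no private team lies on a cycle of the *information dependency graph*.

Now suppose that the graph has such a cycle. Can one at least recognize the games for which the method works? There are two versions of this question. An equilibrium involves only the finitely many beliefs generated from the prior, whereas the backward induction must be solved at every belief. We settle both versions for every dependency graph, for delay one and exact solutions.

### A. Related Literature

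When common beliefs do not depend on strategies, belief-based equilibria exist and can be computed sequentially [2]. For strategy-dependent beliefs, the decompositions in [1], [3]–[5] produce an equilibrium provided that they have a solution. Counterexamples to existence appear in [1] and [6], and [1] reports an earlier one by Maskin and Tirole. The work closest to ours is [1], which lists broader existence conditions and an efficient algorithm as open problems. We know of no earlier complexity classification of either existence question.

In zero-sum games, an action that is optimal at the current belief may leave the opponent a profitable deviation earlier in the game [7], [8]. Our reductions use this effect to impose constraints.

Our first reduction borrows three further ideas. Imperfect recall makes zero-sum games hard and lets them express polynomial systems [9]–[11]. A hidden random index lets a small state space test a long string [12]. Consistency among separate queries leads to NEXP-hardness [13]. In our games all players have perfect recall, and what the compression forgets is itself determined by the equilibrium. The relevant complexity class comes from [14], [15].

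Set-theoretic issues are known to arise in games with infinite type or action spaces [16], [17] and in learning theory [18]. The games in our second reduction are finite and have rational data.

### B. Contribution

For delay one, and for every dependency graph with a cycle through a team that may be private, we prove the following.

- Existence of an exact CIB-CNE is succ-$\exists\mathbb R$-complete. So no necessary and sufficient condition can be checked in polynomial time. This conclusion needs no complexity assumption.
- Solvability of the dynamic program of [1] is equivalent to truth of existential second-order sentences over the reals. It is undecidable even among games known to have a CIB-CNE.

Together with [1, Theorem 3], these results classify all dependency graphs.

### C. Organization

Section II gives the model, and Section III states the dichotomy. Sections IV and V contain the two reductions. Section VI draws consequences, and Section VII concludes. The main proofs are in the Appendix.

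### D. Notation

Superscripts denote teams and subscripts denote time. For a finite set $N$, $\Delta(N)$ is the simplex of distributions on $N$. Numbered results of [1] refer to its 2021 arXiv version.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to satisfiability of Boolean combinations of real polynomial inequalities. The class succ-$\exists\mathbb R$ is defined in the same way, except that the formula may have exponential size and its syntax tree is described by a Boolean circuit [14]. It equals nondeterministic exponential time on a real RAM [15], so it contains NEXP.

An *ESO sentence* has the form $\exists Q_1\cdots\exists Q_r\,\varphi$. The $Q_l$ range over arbitrary relations on $\mathbb R$. The sentence $\varphi$ is first-order, and its atoms are the $Q_l$ applied to variables and inequalities $p(x)>0$ with integer polynomials $p$. We work in ZFC.

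## II. PROBLEM FORMULATION

### A. System Model and Information Structure

We use the model of [1] with delay $d=1$. There are finitely many teams and $T$ periods, and all state, action and observation sets are finite.

Team $i$ has a state $X_t^i$, with one component for each member. After the public action profile $U_t$ is chosen, a public observation $Y_t^i$ and the next state $X_{t+1}^i$ are drawn from kernels that depend on $(X_t^i,U_t)$. The initial states and all noises are independent. Team $i$ maximizes $\mathbb E\sum_t r_t^i(X_t,U_t)$.

Each member knows the public history $H_t^0=(Y_{1:t-1},U_{1:t-1})$, her team's past states, and her own current component. Team $i$ is represented by a *coordinator*, who knows $H_t^0$, $X_{1:t-1}^i$ and her own past choices. The coordinator chooses, possibly at random, a *prescription* $\gamma$ that maps each member's current component to an action. A Nash equilibrium among coordinators is called a CNE.

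As an input to an algorithm, a game is a list of rational tables, one collection for each period.

### B. Solution Concepts

The *compressed common information* (CCI) is $b_t=((\pi_t^i)_i,u_{t-1})$, where $\pi_t^i$ is a distribution on team $i$'s state at time $t-1$. At $t=1$ it has a single possible value.

A *CIB profile* consists of distributions $\lambda_t^i(b_t,x_{t-1}^i)$ on prescriptions and updates $\pi_{t+1}^i=\psi_t^i(b_t,y_t,u_t)$. It is *consistent* if

$$
\psi_t^i(b_t,y_t,u_t)(x)\ \propto\ \mathbb P(y_t^i\mid x,u_t)\sum_{x'}\pi_t^i(x')\,\mathbb P(x\mid x',u_{t-1})\,\lambda_t^i\big(\{\gamma:\gamma(x)=u_t^i\}\mid b_t,x'\big)
\tag{1}
$$

whenever the right side is not identically zero. In that case, at every public history of positive probability, $\pi_t^i$ is the true conditional law of $X_{t-1}^i$ [1, Lemma 7].

**Definition 1.** A *CIB-CNE* is a consistent CIB profile that is a CNE. Deviations may use the full history.

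**Definition 2.** A consistent CIB profile *solves the dynamic program* if the following holds with $V_{T+1}^i=0$. For all $t$, $i$, $b_t$ and $x_{t-1}^i$, the distribution $\lambda_t^i(b_t,x_{t-1}^i)$ maximizes

$$
\mathbb E\Big[r_t^i(X_t,U_t)+V_{t+1}^i\big((\psi_t(b_t,Y_t,U_t),U_t),X_t^i\big)\Big],
$$

and $V_t^i(b_t,x_{t-1}^i)$ is the maximum. In this expectation $\psi_t$ is fixed, the states $X_{t-1}^k\sim\pi_t^k$ for $k\ne i$ are independent, and the other coordinators use $\lambda_t^k$.

Every solution is a CIB-CNE [1, Theorem 2]. We write **EQ** for the problem of deciding whether a CIB-CNE exists, and **DP** for the problem of deciding whether the dynamic program has a solution.

### C. Dependency Patterns

Following [1], a team is *public* if $X_t^i$ can always be recovered from $(Y_t^i,U_t)$, and *private* otherwise. The information dependency graph has an edge $j\to i$, for $j\ne i$, if a transition, observation or reward of team $i$ depends directly on the state or action of team $j$.

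**Definition 3.** A *pattern* is a finite directed graph without loops in which some vertices are marked public. A game *conforms* to the pattern if its teams are the vertices, its dependency graph is a subgraph, and the marked teams are public. A *signaling cycle* is a directed cycle through an unmarked vertex.

### D. A Motivating Example

**Example 1.** Alice is equally likely to be a *carrier* or an *auditor*. She publicly chooses In or Out. Out pays $-2$ to a carrier and $0$ to an auditor.

After In, a fair coin $\xi\in\{\pm1\}$ is shown publicly. An auditor's next state records it, while a carrier's does not. After an idle period, Bob chooses $\eta\in\{\pm1\}$. An auditor who entered receives $1-4\xi\eta$, and a carrier who entered receives $0$. The game is zero-sum.

In any equilibrium the carrier enters. If the auditor enters with positive probability, Bob must choose $\eta=\xi$, so entering pays her $-3$. If she never enters, the CCI does not contain $\xi$, so against a CIB strategy entering pays her $1$. Hence there is no CIB-CNE.

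The auditor constrains Bob's play although she never appears in his belief. Section IV uses several such auditors to make Bob solve equations.

## III. THE DICHOTOMY

### A. Main Result

**Theorem 1.** *Fix a pattern and consider the conforming games with $d=1$.*

*(a) If there is no signaling cycle, every such game has a solution of the dynamic program, and hence a CIB-CNE.*

*(b) If there is a signaling cycle of length $m+2$, then:*

1. *EQ is succ-$\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard at the fixed horizon $2m+5$.*
2. *DP and the truth problem for ESO sentences reduce to each other by computable many-one reductions. The reduction to DP uses horizon $m+3$.*

*The hard instances have one-person teams, of which only one is private. If $m=0$, they are zero-sum games between two active players.*

*Proof.* Without a signaling cycle, every strongly connected component with more than one team consists of public teams. Part (a) is then [1, Theorem 3], whose proof constructs a solution of the dynamic program.

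Part (b)1 follows from Lemmas 1–3 below. The lower bound in (b)2 follows from Lemmas 4 and 5. For the upper bound, Definition 2 is an ESO sentence whose quantified relations are the graphs of $\lambda$, $\psi$ and $V$. ∎

### B. Delivering a Move around the Cycle

Write the signaling cycle as $A\to B\to C_1\to\cdots\to C_m\to A$, with $A$ unmarked. We call $A$ Alice, $B$ Bob, and the $C_l$ *relays*. Each team has one member. Unspecified sets are singletons and unspecified rewards are zero. Bob has no state.

When Bob chooses an action $a$ at time $t$, it is *delivered* as follows.

- The state of $C_l$ at time $t+l$ is her predecessor's action at time $t+l-1$, and her public observation reveals it. She chooses from the same action set and earns $1$ if her action equals her state.
- Alice's state is constant from time $t$ to time $t+m$. Her reward and transition at time $t+m$ use the action $\hat a$ of $C_m$. If $m=0$, then $\hat a=a$.
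- If this reward is $r(X^A,\hat a)$, Bob receives $-r(X^A,a)$ at time $t$.

When Alice herself moves, Bob receives the negative of her reward. Any game built in this way conforms to the pattern, and it is zero-sum if $m=0$. It therefore suffices to describe Alice's states and rewards.

## IV. EXISTENCE OF CIB-CNE

### A. Succinct Systems of Equations

Let

$$
p_1=\beta_1-\tfrac12,\qquad p_2=\beta_1+\beta_2-\beta_3,\qquad p_3=\beta_1\beta_2-\beta_3 .
$$

Let $F$ be a formula in conjunctive normal form on strings $c\in\{0,1\}^n$. The first three bits of $c$ are *flags*. The next three blocks of $k$ bits are *names* $v_1(c),v_2(c),v_3(c)$. Call $c$ *valid* if it satisfies $F$.

The *system of $F$* has unknowns $\beta_v\in[0,1]$ for $v\in\{0,1\}^k$, and equations

$$
c_\tau\,p_\tau\big(\beta_{v_1(c)},\beta_{v_2(c)},\beta_{v_3(c)}\big)=0\qquad(c\text{ valid},\ \tau=1,2,3).
\tag{2}
$$

In an *explicit* system the valid strings are listed instead.

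**Lemma 1.** *Solvability of (2) is succ-$\exists\mathbb R$-hard. For explicit systems it is $\exists\mathbb R$-hard.*

*Proof.* See Appendix A. ∎

### B. The Auditing Game

Alice's *role* is drawn uniformly from $n$ carriers $j\in\{1,\dots,n\}$ and eight auditors $(\tau,\epsilon)\in\{0,1,2,3\}\times\{\pm1\}$. The game has five phases.

1. **Reading.** In each period $t\le n$, Alice's state contains a fresh fair bit $c_t$, which $Y_t^A$ reveals. Besides the role, the state retains one bit: $c_j$ for carrier $j$, and $c_\tau$ for auditor $(\tau,\epsilon)$. We put $c_0=1$.

2. **Entry.** At time $n+1$, Alice chooses In or Out. Out pays $-2$ to a carrier and $0$ to an auditor, and leads to an absorbing state with no rewards. After In, her state acquires independent uniform variables $\iota\in\{1,2,3\}$ and $\xi\in\{\pm1\}$.

3. **First move.** At time $n+2$, Bob chooses either a bit $a$ or a clause of $F$ to *challenge*. Then $Y_{n+2}^A$ reveals $(\iota,\xi)$, and the move is delivered. A bit pays nothing. A challenge pays $2n-1$ to carrier $j$ if the value $c_j$ of variable $j$ satisfies the clause. It pays $-1$ to every other carrier and to every auditor.

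4. **Forgetting.** Upon delivery, an auditor's state records the move and keeps its other contents. A carrier's entire state becomes $(l,c_j)$ if $j$ is the $l$-th position of name block $\iota$, and becomes a blank symbol otherwise. One idle period follows.

5. **Second move.** Bob chooses $(w,\eta)\in\{0,1\}\times\{\pm1\}$, and the move is delivered. An auditor who entered and was not challenged receives

$$
\epsilon\,c_\tau\,q_\tau-4\xi\eta .
\tag{3}
$$

Every other role receives $0$ in the last phase. In (3), with $e_l=3w\,\mathbf 1_{\{\iota=l\}}$,

$$
q_0=a-e_1,\qquad q_1=e_1-\tfrac12,\qquad q_2=e_1+e_2-e_3,\qquad q_3=a\,e_2-e_3 .
$$

Note that $|q_\tau|\le3$. The game has $O(n)$ states for Alice in each period and horizon $n+2m+4$, and it can be constructed in polynomial time.

For an explicit system, the reading phase is a single period in which $c$ is drawn uniformly from the list, and there are no challenges. The horizon is then $2m+5$.

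**Lemma 2.** *The auditing game has a CIB-CNE if and only if (2) is solvable.*

*Proof.* See Appendix B. ∎

In equilibrium, Bob's last CCI identifies one name $v$ and nothing else. His probability of choosing $w=1$ therefore serves as the same unknown $\beta_v$ in every equation that mentions $v$.

**Lemma 3.** *For $d=1$, EQ belongs to succ-$\exists\mathbb R$.*

*Proof.* See Appendix C. ∎

**Remark 1.** An ordinary CNE of the auditing game is easy to write down. Carriers enter, auditors stay out, and relays copy. Bob challenges a violated clause when there is one, plays a bit otherwise, and sets $\eta=\xi$. So the hardness comes from the loss of a single public bit.

## V. SOLVABILITY OF THE SEQUENTIAL DECOMPOSITION

### A. Polyhedral Tests

The dynamic program fixes one continuation at each posterior. That continuation must then serve all the priors that lead to it. The next definition isolates the resulting constraint.

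**Definition 4.** A *test* on $Z=[0,1]^k$ is a triple $(P,K,s)$. Here $P$ is a rational polytope, $s$ is a rational affine function on $P$, and $K\subseteq P\times Z$ is a rational polytope whose fibers $K_x=\{z:(x,z)\in K\}$ are nonempty for all $x\in P$. A set $R\subseteq Z$ *passes* the test if, for every $x\in P$,

$$
s(x)>0\ \Rightarrow\ K_x\cap R\ne\varnothing,\qquad s(x)<0\ \Rightarrow\ K_x\setminus R\neq\varnothing .
$$

**Lemma 4.** *From an ESO sentence one can compute a test, with $P$ a simplex $\Delta(N)$, that some set passes if and only if the sentence is true. If the sentence has semialgebraic witnesses, a semialgebraic set passes the test.*

*Proof.* See Appendix D. ∎

### B. The Testing Game

Take a test with $P=\Delta(N)$. After scaling, write $s(x)=\sum_{v\in N}s_vx_v$ with $|s_v|\le1$. Since $\sum_vx_v=1$, we can describe $K$ inside $\Delta(N)\times Z$ by inequalities

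$$
\sum_{v\in N}a_{iv}x_v+\sum_{j=1}^k a_{ij}(1-z_j)\ge0,\qquad i=1,\dots,L .
\tag{4}
$$

Let $\Omega$ be the disjoint union of $N$, $\{1,\dots,k\}$ and $\{+,-,*\}$. Extend the coefficients by $a_{i+}=a_{i-}=0$, $a_{i*}=\sum_j|a_{ij}|$, and $a_{0\omega}=0$ for all $\omega\in\Omega$. Let $\chi(\pm)=\pm1$, let $\chi=0$ elsewhere, and put $\mu=1/(k+3)$.

1. At $t=1$, Alice has a state $v\in N$ and nobody acts. Her next state $\omega\in\Omega$, called her *type*, equals each of $v,1,\dots,k,*$ with probability $\mu$. It equals $\pm$ with probability $\mu(1\pm s_v)/2$. The type then stays fixed.

2. At $t=2$, Alice sends a message $u\in\{0,1\}$. Message $1$ costs $\tfrac12$ for the types in $N\cup\{+,-\}$. Message $0$ costs $\tfrac12$ for type $*$. There are no other costs.

3. At $t=3$, Bob chooses a guess $g\in\{\pm1\}$ and a bet $i\in\{0,\dots,L\}$. Upon delivery Alice receives $a_{i\omega}-g\,\chi(\omega)$.

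There is no public observation of Alice's state. The horizon is $m+3$.

**Lemma 5.** *The dynamic program of the testing game has a solution if and only if some set passes the test. If a semialgebraic set passes, it has a semialgebraic solution. In all cases the game has a CIB-CNE for every initial distribution.*

*Proof.* See Appendix E. ∎

## VI. ADDITIONAL RESULTS

**Proposition 1.** *Let $d=1$, and fix a pattern with a signaling cycle of length $m+2$.*

1. *EQ belongs to neither NP nor coNP.*
2. *At horizon $m+3$, no algorithm distinguishes the conforming games whose dynamic program has a semialgebraic solution from those whose dynamic program has no solution.*
3. *There is a conforming game of horizon $m+3$ whose dynamic program has a solution if and only if the continuum hypothesis holds.*

*The games used in 2 and 3 all have a CIB-CNE.*

*Proof.* See Appendix F. ∎

By the second part, DP remains undecidable if solutions are required to be Borel or semialgebraic. The next result shows that for $m=0$ the horizon cannot be reduced.

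**Proposition 2.** *For $d=1$ and $T\le2$, DP is decidable.*

*Proof.* In the last period the update does not affect payoffs. Each stage game is then a finite Bayesian game and has an equilibrium. This settles $T=1$.

For $T=2$ there is one CCI $b_1$, and its stage game refers only to the finitely many points $(\psi_1(b_1,y,u),u)$. A solution exists if and only if one can choose $\lambda_1$, $\psi_1$, and last-period strategies at these points, equal at equal points, that satisfy Definition 2 there. This is a first-order sentence over the real field, so Tarski's theorem decides it. ∎

## VII. CONCLUSION AND FUTURE WORK

For delay one, the graph condition of [1] is the exact boundary of guaranteed existence among dependency patterns. On the other side of it, existence of a CIB-CNE is decidable but provably intractable, and solvability of the dynamic program is undecidable. The two problems differ because the dynamic program must be solved on a continuum of beliefs.

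Both reductions rely on exact indifference, so they give no lower bounds for approximate equilibria or for generic payoffs. We have not treated larger delays. It also remains open whether the lower bounds persist when Alice's number of states is bounded by a constant.

## APPENDIX

### A. Proof of Lemma 1

We apply the standard normalization of real formulas and check that it preserves succinctness.

Give every node of the syntax tree a variable for its value. Every comparison is a Boolean combination of comparisons $t>0$. The truth value $y$ of $t>0$ is specified, with a new variable $r$, by

$$
y^2=y,\qquad y(tr^2-1)=0,\qquad(1-y)(t+r^2)=0 .
$$

Boolean connectives are polynomials in truth values. Require the root to have value $1$. After adding a bounded number of variables per node, we obtain $E$ equations over $\mathbb R$ of the forms $x=1$, $x+y=z$ and $xy=z$.

We use the ball bound for semialgebraic sets (see [19]). It gives an absolute integer $C\ge1$ such that a solvable system of this kind has a solution with all $|x|\le2^{2^\ell}$, where $\ell=(E+2)^C$.

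Add the equations $\delta_0=\tfrac12$ and $\delta_{i+1}=\delta_i^2$ for $0\le i\le\ell$. Put $\delta=\delta_{\ell+1}=2^{-2^{\ell+1}}$, and substitute $x=(x^+-x^-)/\delta$ for each original variable. The three forms become

$$
\begin{aligned}
x^+&=x^-+\delta,\\
x^++y^++z^-&=x^-+y^-+z^+,\\
x^+y^++x^-y^-+\delta z^-&=x^+y^-+x^-y^++\delta z^+ .
\end{aligned}
$$

If the original system is solvable, the new one has a solution with $\delta$ and all $x^\pm$ in $[0,\frac18]$. All partial sums and products then lie in $[0,1]$. Name them by new variables, using one variable for both sides of each equation. This gives equations of the forms $p_\tau=0$ over $[0,1]$. Conversely, any solution of these equations solves the original system.

For an explicit formula the construction takes polynomial time. For a succinct formula, the equations have indices of polynomial length, and a circuit of polynomial size computes the form and the three names of an equation from its index. Let $c$ consist of the flags, the names, the index and the wire values of this circuit. Let $F$ require that the index is in range and that every gate is evaluated correctly. Then (2) is the system just constructed. ∎

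### B. Proof of Lemma 2

For a name $v$, let $\rho_v$ be the distribution that gives mass $1/n$ to $(l,\,l\text{-th bit of }v)$ for each $l\le k$, and the remaining mass to the blank symbol. The map $v\mapsto\rho_v$ is injective.

**From an equilibrium to a solution.** Fix a CIB-CNE.

*Step 1: Relays copy and carriers enter, almost surely.* A relay attains her largest possible payoff by copying, and any other action loses $1$. A carrier gets at least $-1$ from In, and $-2$ from Out.

Given $c$ and In, the law of the later public history does not depend on Alice's role. Hence an auditor who deviates to In generates only public histories that have positive probability in equilibrium.

*Step 2: Auditors stay out, almost surely.* The choice of $\eta$ affects Bob's payoff only through the term $4\xi\eta$, on the event that an auditor entered and was not challenged. Bob may deviate to $\eta=\xi$, because $\xi$ is part of the public history. So $\eta=\xi$ almost surely on that event.

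An entering auditor therefore receives $-1$ if challenged, and at most $3-4=-1$ otherwise. Out pays her $0$, so she does not enter.

*Step 3: Bob does not challenge a valid string.* Given $c$ and In, the role is now uniform on the carriers. A challenge pays Alice, in expectation,

$$
2\cdot\#\{j:\ c_j\text{ satisfies the clause}\}-1 .
\tag{5}
$$

For valid $c$ this is at least $1$. A bit pays $0$, and carriers generate no later rewards. So Bob chooses a bit. Let $\alpha_c$ be the probability that it equals $1$.

*Step 4: The equations hold.* Consider Bob's second move after In. By consistency, the belief about Alice's state in the idle period is $\rho_{v_\iota(c)}$. All other parts of the CCI are trivial, and Bob has no private state. Define $\beta_v$ as the probability that his strategy chooses $w=1$ at the belief $\rho_v$.

Fix a valid $c$. The pair $(\iota,\xi)$ is independent of $a$. Given $(a,\iota,\xi)$, the law of $(w,\eta)$ depends only on $v_\iota(c)$. Therefore

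$$
\mathbb E[\xi\eta]=0,\qquad \mathbb E[e_l]=\beta_{v_l(c)},\qquad \mathbb E[a\,e_2]=\alpha_c\,\beta_{v_2(c)} .
\tag{6}
$$

By (3), auditor $(\tau,\epsilon)$ gains $\epsilon\,c_\tau\mathbb E[q_\tau]$ by entering at $c$. Alice may make this deviation at $c$ alone and for this role alone, and both signs $\epsilon$ have positive probability. Hence $c_\tau\mathbb E[q_\tau]=0$.

For $\tau=0$ this gives $\alpha_c=\beta_{v_1(c)}$. For $\tau=1,2,3$ it then gives (2).

**From a solution to an equilibrium.** Let $\beta$ solve (2). Carriers enter, auditors stay out, and relays copy.

After In, Bob's belief at his first move is uniform on $\{(j,c_j):j\le n\}$, so it determines $c$. He challenges the first violated clause if there is one. Otherwise he chooses $a=1$ with probability $\beta_{v_1(c)}$. At the belief $\rho_v$ he chooses $\eta=1$, and $w=1$ with probability $\beta_v$. At all other CCIs he takes a fixed action. Define $\psi$ by (1) where it applies, and arbitrarily elsewhere.

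The relays act optimally. Since only carriers enter, (5) shows that Bob does too. Carriers prefer In. An auditor who enters gets $-1$ at an invalid string, and by (2) and (6) she gets $0$ in expectation at a valid one. So this consistent CIB profile is a CNE. ∎

### C. Proof of Lemma 3

The numbers of public histories and of prescriptions are at most exponential in the input size. For every public history $h$, including those of probability zero, guess beliefs $\pi^i(h)$ and distributions $\lambda^i(h,x_{t-1}^i)$ on prescriptions. Then check three conditions.

1. The beliefs at the successors of each history satisfy (1).
2. Two histories of equal length with the same CCI have the same $\lambda$, and have the same successor beliefs for every $(y_t,u_t)$.
3. Each coordinator's payoff equals her best-response value.

Against the guessed strategies, coordinator $i$ faces a Markov decision problem with state $(H_t^0,X_{t-1}^i)$ [1, proof of Lemmas 4 and 6]. So all checks take exponentially many arithmetic operations.

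A CIB-CNE supplies a successful guess. Conversely, by the second condition a successful guess defines $(\lambda,\psi)$ on the guessed CCIs. Extend $\lambda$ arbitrarily to the other CCIs, and extend $\psi$ consistently. No history generates those CCIs, so the result is a CIB-CNE. The lemma now follows from the real RAM characterization in [15]. ∎

### D. Proof of Lemma 4

**Step 1: Bounded variables and linear atoms.** The map $x\mapsto(2x-1)/(x(1-x))$ is a semialgebraic bijection from $(0,1)$ to $\mathbb R$. Transport the sentence along it, clear the positive denominators, and relativize the quantifiers to $0<x<1$. We may thus assume that variables range over $[0,1]$.

Add a ternary relation and require it to be the graph of an operation $\odot$ on $[0,1]$ with

$$
x\odot1=x,\qquad x\odot(y+y')=x\odot y+x\odot y'\quad(y+y'\le1).
$$

These requirements use only linear atoms. The function $y\mapsto x\odot y$ is additive and nonnegative, hence monotone, so $x\odot y=xy$. Monomials take values in $[0,1]$ and can be named using $\odot$. After this, every arithmetic atom is $h(x)>0$ with $h$ rational and affine.

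**Step 2: Clauses.** Choose $n$ at least as large as the number of variables and every arity. Regard all relations as subsets of $C=[0,1]^{n+1}$, padding argument lists with zeros. We replace the sentence by finitely many conditions of three kinds.

- **(C1)** For all $w\in C$, a disjunction of literals $Q(f(w))$ or $\neg Q(f(w))$ holds. The relation symbols in the disjunction are distinct, and each $f:C\to C$ is rational and affine.
- **(C2)** For all $x\in[0,1]^n$ there is $y\in[0,1]$ with $Q(x,y)$.
- **(C3)** $Q=\{w\in C:h(w)>0\}$, for a rational affine $h$.

We use the usual Tseitin encoding. Name the arithmetic atoms by (C3), and push negations to the atoms. Give each occurrence of a subformula $\phi$ a new symbol $Q_\phi$. Require the symbol of the whole first-order part to hold everywhere, using (C3) with $h=1$.

Write $x[i\leftarrow y]$ for $x$ with coordinate $i$ replaced by $y$. For all $(x,y)$, impose the following.

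- If $\phi$ is a literal, $Q_\phi(x)$ implies that literal.
- If $\phi=\phi_1\wedge\phi_2$, then $Q_\phi(x)\Rightarrow Q_{\phi_l}(x)$ for $l=1,2$.
- If $\phi=\phi_1\vee\phi_2$, then $Q_\phi(x)\Rightarrow Q_{\phi_1}(x)\vee Q_{\phi_2}(x)$.
- If $\phi=\forall x_i\,\phi_1$, then $Q_\phi(x)\Rightarrow Q_{\phi_1}(x[i\leftarrow y])$.
- If $\phi=\exists x_i\,\phi_1$, then $W(x,y)\wedge Q_\phi(x)\Rightarrow Q_{\phi_1}(x[i\leftarrow y])$, where $W$ is a new symbol subject to (C2).

By induction on $\phi$, these conditions force $Q_\phi(x)$ to imply $\phi(x)$. So they imply the sentence. Conversely, if the sentence is true, let $Q_\phi$ be the truth set of $\phi$, and let $W$ be the set where $Q_\phi(x)\Rightarrow Q_{\phi_1}(x[i\leftarrow y])$ holds. All conditions are then satisfied.

**Step 3: Clauses of one sign.** Replace each occurrence of a negated symbol $\neg Q$ by a fresh symbol $Q'$, and add the clause $\neg Q'(w)\vee\neg Q(w)$. Satisfiability is unchanged, since $Q'$ implies $\neg Q$ and may be taken to be the complement of $Q$.

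Every clause is now purely positive or purely negative. Moreover, *a positive clause and a negative clause share at most one symbol*. Indeed, only one positive clause contains $Q'$, and that clause does not contain $Q$.

**Step 4: Tests.** Number the symbols $Q_1,\dots,Q_M$. Let $Z=[0,1]^M\times C$, with points $(\theta,z)$, and let $\mathbf e_a$ be the unit vectors of $\mathbb R^M$. A set $R\subseteq Z$ encodes the relations

$$
Q_a=\{z:(\mathbf e_a,z)\in R\}.
$$

Condition (C2) for $Q_a$ is the test on $P=[0,1]^n$ with $s=1$ and fibers $\{\mathbf e_a\}\times\{x\}\times[0,1]$.

Condition (C3) for $Q_a$ amounts to two tests with fibers $\{(\mathbf e_a,w)\}$. One has $P=C$ and $s=h$. The other has $P=C\cap\{h\le0\}$ and $s=-1$, and is omitted if this set is empty.

Now take a clause with symbol set $A$, maps $f_a$ for $a\in A$, and sign $\epsilon\in\{\pm1\}$. Its *main test* has $P=C$, $s=\epsilon$, and

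$$
K_w=\big\{(\theta,z)\in\Delta(A)\times C:\ \|z-f_a(w)\|_\infty\le1-\theta_a\ \text{ for all }a\in A\big\}.
$$

The points of $K_w$ at which $\theta$ is a vertex are exactly the points $(\mathbf e_a,f_a(w))$ for $a\in A$.

For each $a\in A$, add an *auxiliary test* with

$$
P=\{(\theta,z)\in\Delta(A)\times C:\ \theta_a\ge\theta_b\text{ for all }b\},\qquad s=-\epsilon(1-\theta_a),
$$

in which the fiber over a point is that point itself. Together, the auxiliary tests concern exactly the points of $\Delta(A)\times C$ at which $\theta$ is not a vertex. They put these points outside $R$ if $\epsilon=1$, and inside $R$ if $\epsilon=-1$. When they are passed, the main test is therefore equivalent to the clause.

So a set that passes all the tests encodes relations that satisfy all the conditions. Conversely, given such relations, let $R$ consist of the points that encode them and the non-vertex points of all negative clauses. By Step 3, none of the latter is a non-vertex point of a positive clause. Hence $R$ passes all the tests.

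**Step 5: One test.** Let the tests be $(P^j,K^j,s^j)$. Pull each one back along the affine surjection onto $P^j$ from the simplex on its vertices. We may thus assume that $P^j=\Delta(N_j)$, with the sets $N_j$ disjoint.

Let $N=\bigcup_jN_j$, and let $s$ be the affine function on $\Delta(N)$ that extends every $s^j$. Define $K\subseteq\Delta(N)\times Z\times[0,1]$ by

$$
K=\Big\{(x,z,e):\ (x,z)\in\operatorname{conv}\bigcup_jK^j,\quad |2e-1|\le1-\sum_{v\in N_j}x_v\ \text{ for all }j\Big\}.
$$

All fibers are nonempty. For $x\in\Delta(N_j)$, the fiber is $K^j_x\times\{\frac12\}$. For every other $x$, it contains points with $e>\frac12$ and points with $e<\frac12$.

If a set passes this test, its slice at $e=\frac12$ passes all the earlier tests. If $R$ passes all the earlier tests, then $(R\times\{\frac12\})\cup\{e>\frac12\}$ passes this one.

Every step is effective. The passing set that we constructed is first-order definable over the real field from the witnesses of the sentence. By the Tarski–Seidenberg theorem, it is semialgebraic if they are. ∎

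### E. Proof of Lemma 5

At any CCI of a relay period, the acting relay's state is determined by the preceding action, and her continuation value is zero. So she must copy, and copying solves the stage game under any consistent update. Alice's continuation value after Bob's move is therefore $a_{i\omega}-g\chi(\omega)$, and Bob's is zero. The conditions on Alice and Bob at times $t\le3$ are thus the same as for $m=0$, which we now assume.

The CCI at time 2 is a point $x\in\Delta(N)$. The CCI at time 3 is a pair $(\pi,u)$ with $\pi\in\Delta(\Omega)$. For $z\in Z$, let $\rho(z)\in\Delta(\Omega)$ be obtained by normalizing the weights $z_j$ on $j=1,\dots,k$ and $1$ on $*$. The map $\rho$ is injective.

**Step 1: Alice's maximin strategies.** Fix $x$ and a strategy of Alice. Let $\nu^u_\omega$ be the probability that she has type $\omega$ and sends $u$. Against a best response she obtains

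$$
\Lambda=-\mathbb E[\text{cost}]+\sum_{u}\min_{0\le i\le L}\sum_\omega a_{i\omega}\nu^u_\omega-\sum_u|\nu^u_+-\nu^u_-| .
$$

The first two terms are nonpositive. The last term, with its sign, is at most $-\mu|s(x)|$ by the triangle inequality.

Suppose that the expected cost is zero, and put $z_j=\nu^1_j/\mu$. Then the last term equals $-\mu|s(x)|$, and the posterior after message $1$ is $\rho(z)$. The minimum for $u=1$ is zero by the choice of $a_{i*}$. The minimum for $u=0$ is zero exactly when (4) holds.

Since $K_x$ is nonempty, Alice maximizes $\Lambda$ if and only if her expected cost is zero and $z\in K_x$.

**Step 2: From a solution to a passing set.** Given a solution, let $\bar g(z)$ be Bob's mean guess at the CCI $(\rho(z),1)$. Put $R=\{z:\bar g(z)>0\}$.

Fix $x$. Alice's strategy at $x$ is optimal against Bob's continuations. By consistency, Bob responds optimally to each message of positive probability. These strategies form an equilibrium of a zero-sum game, so Alice maximizes $\Lambda$. Let $z\in K_x$ be as in Step 1.

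Suppose that $s(x)>0$. Then $\nu^0_+>\nu^0_-$, so Bob guesses $+1$ after message $0$. Type $+$ has positive probability, sends $0$, and receives $-1$. Sending $1$ would pay her $-\frac12-\bar g(z)$. Hence $\bar g(z)\ge\frac12$, and $z\in R$.

If $s(x)<0$, the same argument for type $-$ gives $\bar g(z)\le-\frac12$, so $z\notin R$. Thus $R$ passes the test.

**Step 3: From a passing set to a solution.** Let $R$ pass the test. At $(\pi,u)$, Bob chooses the least $i$ that minimizes $\sum_\omega a_{i\omega}\pi_\omega$. If $\pi=\rho(z)$, his guess has mean $\bar g(z)=\frac12$ for $z\in R$, and mean $\bar g(z)=-\frac12$ for $z\notin R$. At every other $\pi$, it has mean $\operatorname{sgn}(\pi_+-\pi_-)$, where $\operatorname{sgn}0=0$. This is optimal at every CCI, because $\rho(z)$ gives no mass to the types $\pm$.

For each $x$, choose $z(x)\in K_x$ that lies in $R$ if $s(x)>0$, and outside $R$ if $s(x)<0$. At the CCI $x$, type $j$ sends $1$ with probability $z_j(x)$, and every other type sends her free message. Define the updates by (1), with a fixed belief where (1) does not apply.

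Bob then chooses $i=0$ after both messages. So all types other than $\pm$ act optimally. After message $0$ the posterior gives no mass to $*$, so his mean guess is $\operatorname{sgn}s(x)$. The gain of type $\pm$ from switching to message $1$ is

$$
-\tfrac12\pm\big(\operatorname{sgn}s(x)-\bar g(z(x))\big).
$$

This is at most $0$, because the expression in parentheses has absolute value $\frac12$. The inequality also covers types of probability zero. Nobody acts at time 1, so we have a solution.

If $R$ is semialgebraic, definable choice [20] provides a semialgebraic map $x\mapsto z(x)$. The whole solution is then semialgebraic.

**Step 4: A CIB-CNE always exists.** Let $x$ be the initial distribution. Alice uses the cost-free strategy given by any $z\in K_x$. Bob always chooses $i=0$, together with $g=1$ if $s(x)\ge0$ and $g=-1$ otherwise.

By Step 1, Bob is responding optimally. His action does not depend on the message, so Alice is too. With consistent updates this is a CIB-CNE. ∎

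### F. Proof of Proposition 1

**Part 1.** By Theorem 1, EQ is NEXP-hard. If EQ were in NP, then NEXP would equal NP, contrary to the nondeterministic time hierarchy theorem. If EQ were in coNP, then NEXP, EXP and coNP would coincide. Since EXP is closed under complement, NEXP would again equal NP.

**Part 2.** The condition

$$
\forall x\ \big[D(x)\Rightarrow x=0\ \vee\ (x\ge1\wedge D(x-1))\big]
\tag{7}
$$

forces $D\subseteq\mathbb N$, and every initial segment of $\mathbb N$ satisfies it. Given an integer polynomial $p$, consider the ESO sentence stating that some $D$ satisfies (7) and contains all coordinates of a root of $p$.

If $p$ has a root in natural numbers, the sentence has a finite witness. By Lemmas 4 and 5, the testing game then has a semialgebraic solution. Otherwise the sentence is false and there is no solution. The existence of such a root is undecidable [21].

**Part 3.** We use Sierpiński's characterization of the continuum hypothesis [22]. Consider the ESO sentence asserting that there are $D$ and a ternary relation $G$ such that (7) holds, $G(x,n,y)$ holds for at most one $y$ for each $(x,n)$, and

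$$
\forall x\,\forall y\,\exists n\ \big[D(n)\wedge(G(x,n,y)\vee G(y,n,x))\big].
$$

Under the continuum hypothesis, well-order $\mathbb R$ with countable initial segments. Take $D=\mathbb N$, and let $G(x,\cdot,\cdot)$ enumerate the segment up to and including $x$. The sentence is then true.

Conversely, suppose that the sentence is true and $|\mathbb R|>\aleph_1$. Each set $S_x=\{y:\exists n\in D\ G(x,n,y)\}$ is countable. Take $E\subset\mathbb R$ of size $\aleph_1$, and a real $y\notin\bigcup_{x\in E}S_x$. Then $E\subseteq S_y$, a contradiction.

Lemmas 4 and 5 turn this sentence into the required game. By Lemma 5, the games in Parts 2 and 3 have a CIB-CNE. ∎
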